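# A short proof of the stability of consensus normalized LMS filters under the cooperative information condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Guo proved that the consensus normalized least mean squares filter on a fixed connected undirected network is $L_p$-exponentially stable if the regressors satisfy a cooperative information condition and the step sizes satisfy $\mu(1+2\nu)\le1$. They also bounded the tracking error under a logarithmic moment condition. We give a short self-contained proof of this theorem under the same hypotheses, with a larger decay exponent. It rests on one dissipation inequality and one weighted expectation. We also give direct proofs of three companion results: a sharper error bound for weakly dependent disturbances; the necessity of the information condition for $\phi$-mixing regressors; and an approximation of the mean square error matrix for white disturbances and regressors with decaying dependence. For the last result we additionally assume an adapted initial error with a finite sixth moment.

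**Key words.** distributed adaptive filter, consensus, least mean squares, random matrix products, information condition, Lyapunov function

**AMS subject classifications.** 93E15, 62M20, 68W15

## 1. Introduction

In a consensus adaptive filter, each sensor corrects its estimate using its own measurement and the estimates of its neighbors. The network may then track a parameter that no single sensor can identify. The estimation error is governed by a product of random matrices, and in a feedback system the factors are neither independent nor stationary.

For one sensor, Guo [6] proved exponential stability of such products under a condition on conditional expectations of the regressors. Xie and Guo extended the condition to networks. They proved stability in [11], and added tracking error bounds and a converse in [12]. Their main theorem, [12, Theorem 4.1], is proved in four stages:

1. A spectral estimate compares the information of the network with that of the pooled data [12, Lemma 5.4 and Appendix A].
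2. A scaling property of a class of scalar random sequences is quoted from [6].
3. Guo's theorem on random matrix products is applied [12, Lemma 5.6].
4. The error bound is obtained by reference to [6, Theorem 4.2].

Later work continues to use these tools. Gan and Liu [4] adapt the spectral estimate to a stochastic gradient algorithm, and Xie, Gan, and Liu [10] follow [6] for a distributed Kalman filter. Gan, Chen, and Wang [3] use a multistep mean square contraction for a compressed version of the present filter. They quote the spectral estimate and assume a deterministic positive lower bound on the information, which is stronger than the condition considered here.

Our proof uses none of these results. We test the information condition only on the consensus component of the state, and a single triangle inequality bounds the outcome by the energy lost over one window. A moving sum of energies then turns this into a one-step inequality that can be iterated directly. No eigenvalue estimate for the network matrices, auxiliary scalar sequence, or scaling lemma is needed, and all $p\ge1$ are treated together.

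The ingredients have earlier sources. Comparing a trajectory with its value at the start of a window through the dissipated energy is classical in the theory of persistent excitation [1]. The splitting into consensus and disagreement appears in [2, 12]. Summing a finite-step Lyapunov function along a trajectory is a known construction [5]; see [9] for stochastic finite-step criteria. Weighting by a scalar product before applying the Schwarz inequality, and truncating the disturbances, are ideas from [6]. The summation by parts and the time-lag argument for the companion results follow Guo and Ljung [7]. Our contribution is the combination in section 5.1, which removes the intermediate theory.

Section 2 describes the filter, and section 3 collects the conditions. The results are stated in section 4 and proved in section 5. Section 6 concludes.

## 2. Problem formulation

Sensor $i\in\{1,\dots,n\}$ observes
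$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad \theta_{k+1}=\theta_k+\gamma\omega_{k+1},\qquad k\ge0,$$
where $\varphi_k^i,\theta_k\in\mathbb R^m$ and $\gamma\ge0$. The network is a fixed undirected graph with a symmetric stochastic weight matrix $\mathcal A=(a_{il})$. Its Laplacian $\mathcal L=I-\mathcal A$ satisfies $0\le\mathcal L\le2I$. The filter is
$$\hat\theta_{k+1}^i=\hat\theta_k^i+\mu\Big\{\frac{\varphi_k^i}{1+|\varphi_k^i|^2}\big[y_k^i-(\varphi_k^i)^T\hat\theta_k^i\big]-\nu\sum_l a_{li}(\hat\theta_k^i-\hat\theta_k^l)\Big\}.$$
We call $\mu,\nu\in(0,1)$ *admissible* if $\mu(1+2\nu)\le1$.

Let $\mathbf 1\in\mathbb R^n$ be the vector of ones, and put
$$F_k^i=\frac{\varphi_k^i(\varphi_k^i)^T}{1+|\varphi_k^i|^2},\qquad F_k=\operatorname{diag}_i\{F_k^i\},\qquad G_k=F_k+\nu(\mathcal L\otimes I_m),$$
$$L_k=\operatorname{diag}_i\Big\{\frac{\varphi_k^i}{1+|\varphi_k^i|^2}\Big\},\qquad V_k=\operatorname{col}_i\{v_k^i\},\qquad \Omega_k=\mathbf 1\otimes\omega_k .$$
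The stacked error $\widetilde\Theta_k=\operatorname{col}_i\{\hat\theta_k^i-\theta_k\}$ obeys
$$\widetilde\Theta_{k+1}=(I-\mu G_k)\widetilde\Theta_k+u_k,\qquad u_k=\mu L_kV_k-\gamma\Omega_{k+1}.\tag{2.1}$$
For $k\ge s\ge-1$, write $\Psi(k,s)=(I-\mu G_k)\cdots(I-\mu G_{s+1})$, with $\Psi(s,s)=I$. Then
$$\widetilde\Theta_{k+1}=\Psi(k,-1)\widetilde\Theta_0+\sum_{j=0}^k\Psi(k,j)u_j.\tag{2.2}$$
Since $0\le F_k\le I$, admissibility gives $0\le\mu G_k\le I$, and hence $\|\Psi(k,s)\|\le1$.

## 3. Definitions and conditions

### 3.1. Some definitions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|A\|_{L_p}=(\mathbb E\|A\|^p)^{1/p}$. The filtration is $\mathcal F_k=\sigma\{\varphi_j^i,\omega_j,v_{j-1}^i:\ i\le n,\ j\le k\}$.

The sequence $\{I-\mu G_k\}$ is *$L_p$-exponentially stable* if $\|\Psi(k,s)\|_{L_p}\le C\rho^{k-s}$ for all $k>s\ge0$, with some $C<\infty$ and $\rho<1$. A random sequence is *$L_p$-stable* if it is bounded in $L_p$. A sequence $\{w_k\}$ belongs to $\mathcal M_p$ if $\|\sum_{j=s}^kw_j\|_{L_p}\le C(k-s+1)^{1/2}$ for all $k\ge s\ge0$.

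### 3.2. Conditions

**Condition 3.1 (network topology).** *The graph is connected.*

The kernel of $\mathcal L\otimes I_m$ then consists of the *consensus vectors* $\mathbf 1\otimes w$, $w\in\mathbb R^m$. Let $J$ be the orthogonal projection onto this kernel, and let $\ell>0$ be the second smallest eigenvalue of $\mathcal L$ (take $\ell=1$ if $n=1$). Thus
$$x^T(\mathcal L\otimes I_m)x\ge\ell\,|x-Jx|^2.\tag{3.1}$$

**Condition 3.2 (information condition).** *There are an integer $h\ge1$ and constants $M\ge1$ and $\lambda\in(0,1)$ such that, with*
$$W_k=\frac1{n(h+1)}\sum_{i=1}^n\sum_{j=k+1}^{k+h}F_j^i,\qquad\lambda_k=\lambda_{\min}\big(\mathbb E[W_k\mid\mathcal F_k]\big),$$
*we have $\mathbb E\prod_{j=s+1}^k(1-\lambda_j)\le M\lambda^{k-s}$ for all $k>s\ge0$.*

Note that $0\le\lambda_k\le h/(h+1)$. Also, for $z=\mathbf 1\otimes w$,
$$\sum_{j=k+1}^{k+h}z^TF_jz=n(h+1)\,w^TW_kw,\qquad |z|^2=n|w|^2.\tag{3.2}$$

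The main theorem needs only these two conditions. The next two are used for the companion results, and are imposed from the first step of (2.1).

**Condition 3.3.** *For some $p\ge1$, $\widetilde\Theta_0\in L_{2p}$, and both $\{L_kV_k\}$ and $\{\Omega_{k+1}\}$ belong to $\mathcal M_{2p}$.*

**Condition 3.4.** *The variables $V_k$, $\Omega_{k+1}$, and $\Omega_{k+1}V_k^T$ have zero conditional mean given $\mathcal F_k$, and $V_k,\Omega_{k+1}$ are bounded in $L_8$. Moreover,*
$$\big\|\mathbb E[F_k\mid\mathcal F_{k-t}]-\mathbb EF_k\big\|_{L_4}\le\bar\phi(t,\mu),\qquad k\ge t\ge1,$$
*where $\bar\phi$ is bounded and tends to zero as $t\to\infty$ and $\mu\to0$.*

## 4. The main results

### 4.1. Stability and performance results

Under Conditions 3.1 and 3.2, set
$$K=2h+\frac3{\nu\ell},\qquad a=\frac{\log(1/\lambda)}{2h(h+1)K},\qquad C_0=\frac{M\sqrt{mnh}}{\lambda^2}.$$
The following is the main theorem of [12], with explicit constants.

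**Theorem 4.1.** *Assume Conditions 3.1 and 3.2, and let $\mu,\nu$ be admissible. Then for every $p\ge1$,*
$$\mathbb E\|\Psi(k,s)\|^p\le C_0e^{-a\mu(k-s)},\qquad k\ge s\ge-1,\tag{4.1}$$
*so $\{I-\mu G_k\}$ is $L_p$-exponentially stable.*

*Let $\xi_k=|V_k|+|\Omega_{k+1}|$. If for some $p\ge1$ and $\beta>1$ we have $\widetilde\Theta_0\in L_p$ and*
$$\sigma_p=\sup_k\|\xi_k\log^\beta(e+\xi_k)\|_{L_p}<\infty,$$
*then $\{\widetilde\Theta_k\}$ is $L_p$-stable and*
$$\limsup_{k\to\infty}\|\widetilde\Theta_k\|_{L_p}\le c\,\sigma_p\log(e+\sigma_p^{-1}).\tag{4.2}$$
*Here $c$ does not depend on $\sigma_p$, and the right side is read as zero if $\sigma_p=0$.*

*Remark 4.1.* By (4.1), $\|\Psi(k,s)\|_{L_p}=O(\lambda^{\vartheta(k-s)/p})$, whereas the proof in [12] gives $O(\lambda^{\vartheta_0(k-s)/\max\{p,2\}})$. The exponents are
$$\vartheta=\frac{\mu\nu\ell}{2h(h+1)(2h\nu\ell+3)},\qquad\vartheta_0=\frac{\mu\nu\ell}{4h(h+1)^3(2+\nu\ell)},$$
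and $\vartheta\ge(h+1)\vartheta_0$.

The next two statements correspond to Theorems 4.2 and 4.3 of [12]. Their constants are independent of $k$, $\mu$, and $\gamma$.

**Theorem 4.2.** *Assume Conditions 3.1–3.3, and let $\mu,\nu$ be admissible. With $\alpha=1-e^{-a/(2p)}$,*
$$\|\widetilde\Theta_{k+1}\|_{L_p}\le C\Big[\sqrt\mu+\frac\gamma{\sqrt\mu}+(1-\alpha\mu)^{k+1}\Big],\qquad k\ge0.$$

Let $\Pi_k=\mathbb E[\widetilde\Theta_k\widetilde\Theta_k^T]$ and $\bar B_k=I-\mu\mathbb EG_k$. Define $\widehat\Pi_0=\Pi_0$ and
$$\widehat\Pi_{k+1}=\bar B_k\widehat\Pi_k\bar B_k+\mu^2\mathbb E[L_kV_kV_k^TL_k^T]+\gamma^2\mathbb E[\Omega_{k+1}\Omega_{k+1}^T].$$

**Theorem 4.3.** *Assume Conditions 3.1–3.4, with $p=3$ in Condition 3.3. Let $\widetilde\Theta_0$ be $\mathcal F_0$-measurable, and let $\mu,\nu$ be admissible. Then for some $\alpha\in(0,1)$ and all $k\ge0$,*
$$\|\Pi_{k+1}-\widehat\Pi_{k+1}\|\le C\bar\delta(\mu)\Big[\mu+\frac{\gamma^2}\mu+(1-\alpha\mu)^{k+1}\Big],$$
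*where $\bar\delta(\mu)=\min_{t\ge1}\{\sqrt\mu\,t+\bar\phi(t,\mu)\}$ tends to zero with $\mu$.*

*Remark 4.2.* Theorem 4.3 assumes more than the statement in [12], which allows any $p\ge1$ and does not mention measurability of $\widetilde\Theta_0$. The difference concerns only the initial error, because Condition 3.4 and Burkholder's inequality already put the disturbances in $\mathcal M_6$. A deterministic initial error meets both requirements. The other three theorems need no additional assumptions.

### 4.2. Necessity of the information condition

Let $\mathcal H_k^i=\sigma\{\varphi_j^i:j\le k\}$. The process $\{\varphi_k^i\}$ is *$\phi$-mixing* if there is a sequence $\phi(t)\to0$ such that $|P(A\mid B)-P(A)|\le\phi(t)$ for all $k$, all $A\in\sigma\{\varphi_j^i:j\ge k+t\}$, and all $B\in\mathcal H_k^i$ of positive probability. We use the standard consequence [8] that, for measurable $f$ with $|f|\le1$,
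$$\big|\mathbb E[f(\varphi_{k+t}^i)\mid\mathcal H_k^i]-\mathbb Ef(\varphi_{k+t}^i)\big|\le2\phi(t)\quad\text{a.s.}\tag{4.3}$$
The following is Theorem 4.5 of [12].

**Theorem 4.4.** *Assume Condition 3.1, let each $\{\varphi_k^i\}$ be $\phi$-mixing, let $\mu,\nu$ be admissible, and let $p\ge1$. Then $\{I-\mu G_k\}$ is $L_p$-exponentially stable if and only if Condition 3.2 holds.*

## 5. Proofs of the main results

### 5.1. Proof of Theorem 4.1

Fix $s\ge0$ and a deterministic unit vector $x\in\mathbb R^{mn}$. Put $x_k=\Psi(k,s)x$, which is $\mathcal F_k$-measurable.

**Lemma 5.1.** *For every $k\ge s$,*
$$\mu\lambda_k|x_k|^2\le K\,\mathbb E\big[\,|x_k|^2-|x_{k+h}|^2\ \big|\ \mathcal F_k\big].$$

*Proof.* Let $d_j=\mu x_{j-1}^TG_jx_{j-1}$. Since $(\mu G_j)^2\le\mu G_j$,
$$|x_j-x_{j-1}|^2\le d_j\le|x_{j-1}|^2-|x_j|^2 .$$
Therefore $D=|x_k|^2-|x_{k+h}|^2$ satisfies $D\ge d_{k+1}+\dots+d_{k+h}$. Let $z=Jx_k$. By (3.1),
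$$|x_k-z|^2\le\frac{d_{k+1}}{\mu\nu\ell}\le\frac D{\mu\nu\ell}.\tag{5.1}$$
For $k<j\le k+h$, the bounds $F_j\le I$ and $F_j\le G_j$ give
$$\begin{aligned}|F_j^{1/2}z|&\le|F_j^{1/2}x_{j-1}|+|x_{j-1}-x_k|+|x_k-z|\\&\le\sqrt{d_j/\mu}+\sum_{l=k+1}^{j-1}\sqrt{d_l}+\sqrt{\frac D{\mu\nu\ell}}\ \le\ \sqrt{\frac{hD}\mu}+\sqrt{\frac D{\mu\nu\ell}}.\end{aligned}$$
Hence $\mu z^TF_jz\le(2h+2/(\nu\ell))D$. Average over $j$ and condition on $\mathcal F_k$. Since $z$ is an $\mathcal F_k$-measurable consensus vector, (3.2) yields
$$\mu\lambda_k|z|^2\le\Big(2h+\frac2{\nu\ell}\Big)\mathbb E[D\mid\mathcal F_k].$$
By (5.1), also $\mu\lambda_k|x_k-z|^2\le\mathbb E[D\mid\mathcal F_k]/(\nu\ell)$. Add these two inequalities and use $|x_k|^2=|z|^2+|x_k-z|^2$. ∎

*Proof of (4.1).* Let
$$U_k=|x_k|^2+\dots+|x_{k+h-1}|^2,\qquad P_k=\prod_{j=s+1}^k(1-\lambda_j),\qquad\epsilon=\frac\mu{h(h+1)K}<1 .$$
We have $|x_k|^2\le U_k\le h|x_k|^2$ and $U_k-U_{k+1}=|x_k|^2-|x_{k+h}|^2$. Lemma 5.1 therefore gives
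$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le\big(1-\epsilon(h+1)\lambda_k\big)\mathbb E[U_k\mid\mathcal F_k]\le(1-\lambda_k)^\epsilon\,\mathbb E[U_k\mid\mathcal F_k].$$
The last step holds because $(1-t)^\epsilon\ge1+\epsilon\log(1-t)\ge1-\epsilon(h+1)t$ for $0\le t\le h/(h+1)$.

Multiply by the bounded $\mathcal F_k$-measurable variable $P_k^{-\epsilon}$, take expectations, and iterate:
$$\mathbb E[P_k^{-\epsilon}U_{k+1}]\le\mathbb E[P_{k-1}^{-\epsilon}U_k]\le\dots\le\mathbb EU_{s+1}\le h .$$
Summing over $x$ in an orthonormal basis gives $\mathbb E[P_k^{-\epsilon}\|\Psi(k+1,s)\|^2]\le mnh$. By the Schwarz and Jensen inequalities and Condition 3.2,
$$\mathbb E\|\Psi(k+1,s)\|\le\big(mnh\,\mathbb EP_k^\epsilon\big)^{1/2}\le M\sqrt{mnh}\,\lambda^{\epsilon(k-s)/2},\qquad k\ge s\ge0.$$
Now $\lambda^{\epsilon/2}=e^{-a\mu}$ and $\|\Psi\|^p\le\|\Psi\|$, so (4.1) follows. The factor $\lambda^{-2}$ in $C_0$ covers the shift from $k+1$ to $k$ and the case $s=-1$, where $\|\Psi(k,-1)\|\le\|\Psi(k,0)\|$. The case $k=s$ is trivial. ∎

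*Proof of (4.2).* The first term of (2.2) is dominated by $|\widetilde\Theta_0|$ and tends to zero in probability by (4.1). It therefore tends to zero in $L_p$. This settles the case $\sigma_p=0$, so assume $\sigma=\sigma_p>0$.

Put $r=e^{-a\mu/(2p)}$ and $t=k-j$, so that $\|\Psi(k,j)\|_{L_p}\le C_0r^{2t}$. We have $|u_j|\le(1+\gamma)\xi_j$. Splitting according to whether $\xi_j\le r^{-t}$, and using $\|\Psi\|\le1$, we get
$$\big\|\,\|\Psi(k,j)\|\,\xi_j\big\|_{L_p}\le\min\{\sigma,C_0r^t\}+\frac\sigma{\log^\beta(e+r^{-t})}.$$
Sum over $t\ge0$. The second terms contribute a constant times $\sigma$, because $\beta>1$. With $T=\lceil\log(e+\sigma^{-1})/\log(1/r)\rceil$ we have $r^T\le\sigma$, so the first terms contribute at most $T\sigma+C_0\sigma/(1-r)$. The sum in (2.2) is thus bounded in $L_p$ by $c\,\sigma\log(e+\sigma^{-1})$, uniformly in $k$. ∎

This completes the proof of the main theorem. Observe that the proof of (4.1) used only that the $F_k^i$ are adapted symmetric matrices with $0\le F_k^i\le I$.

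### 5.2. Proof of Theorem 4.2

From now on, $C$ denotes constants independent of $k$, $\mu$, and $\gamma$. We use the identity
$$\Psi(k,j)-\Psi(k,j-1)=\mu\Psi(k,j)G_j.\tag{5.2}$$
Let $S_j=\sum_{l=j}^ku_l$. Summation by parts in (2.2) gives
$$\widetilde\Theta_{k+1}=\Psi(k,-1)(\widetilde\Theta_0+S_0)+\mu\sum_{j=0}^k\Psi(k,j)G_jS_j .$$
Here $\|G_j\|\le3$ and $\|S_j\|_{L_{2p}}\le C(\mu+\gamma)\sqrt{k-j+1}$. With $b=a/(2p)$, (4.1) gives $\|\Psi(k,j)\|_{L_{2p}}\le Ce^{-b\mu(k-j)}$. Both $\sup_{t\ge0}\sqrt t\,e^{-b\mu t}$ and $\mu\sum_{t\ge0}\sqrt{t+1}\,e^{-b\mu t}$ are at most $C/\sqrt\mu$. Hölder's inequality therefore yields
$$\|\widetilde\Theta_k\|_{L_p}\le C\Big[\frac{\mu+\gamma}{\sqrt\mu}+e^{-b\mu k}\Big],\qquad k\ge0.\tag{5.3}$$
Finally, $e^{-b\mu}=(1-\alpha)^\mu\le1-\alpha\mu$. ∎

### 5.3. Proof of Theorem 4.3

The following lemma serves both remaining theorems.

**Lemma 5.2.** *Suppose that $\{I-\mu G_k\}$ is $L_1$-exponentially stable for some admissible $\mu,\nu$. Then there are $h_0\ge1$ and $\delta>0$ such that, whenever the window length $h$ is a multiple of $h_0$, we have $\mathbb EW_k\ge\delta I$ for all $k\ge0$.*

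*Proof.* Choose $h_0$ with $\mathbb E\|\Psi(k+h_0,k)\|\le1/2$ for all $k\ge0$. Let $z$ be a deterministic unit consensus vector, so that $G_jz=F_jz$. By (5.2),
$$z-\Psi(k+h_0,k)z=\mu\sum_{j=k+1}^{k+h_0}\Psi(k+h_0,j)F_jz .$$
Using $F_j^2\le F_j$, we obtain
$$\frac12\le\sum_{j=k+1}^{k+h_0}\mathbb E|F_jz|\le\Big(h_0\sum_{j=k+1}^{k+h_0}\mathbb E[z^TF_jz]\Big)^{1/2}.$$
Square this, add over $h/h_0$ consecutive windows, and use (3.2). The claim follows with $\delta=1/(8h_0^2)$. ∎

Apply Theorem 4.1 and Lemma 5.2 with the step size $1/3$, which is admissible for every $\nu$. They show that the deterministic matrices $\mathbb EF_k^i$ satisfy Condition 3.2, with constants independent of $\mu$. Applying (4.1) to these matrices, we find $\bar a>0$ such that
$$\|\bar B_k\cdots\bar B_{j+1}\|\le Ce^{-\bar a\mu(k-j)}.\tag{5.4}$$

Write $X_k=\widetilde\Theta_k$ and $\Delta_k=F_k-\mathbb EF_k$. Then $X_k$ is $\mathcal F_k$-measurable, $\|\Delta_k\|\le1$, and $I-\mu G_k=\bar B_k-\mu\Delta_k$. Under Condition 3.4, the cross terms involving the disturbances vanish in $\Pi_{k+1}$. Consequently,
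$$\Pi_{k+1}-\widehat\Pi_{k+1}=\bar B_k(\Pi_k-\widehat\Pi_k)\bar B_k+R_k,$$
where
$$\|R_k\|\le2\mu\|\mathbb E[\Delta_kX_kX_k^T]\|+\mu^2\mathbb E|X_k|^2 .$$

Let $\kappa=\min\{a/6,\bar a/2\}$ and $b_k=(\mu+\gamma)/\sqrt\mu+e^{-\kappa\mu k}$. By (5.3) and (2.1),
$$\|X_k\|_{L_3}\le Cb_k,\qquad\|X_{k+1}-X_k\|_{L_2}\le C\sqrt\mu\,b_k .$$
Let $t$ attain the minimum defining $\bar\delta=\bar\delta(\mu)$. Then $\mu t\le\bar\delta\le C$, so $b_{k-t}\le e^{\kappa\mu t}b_k\le Cb_k$ for $k\ge t$. For such $k$, replace $X_k$ by $X_{k-t}$ and condition on $\mathcal F_{k-t}$. Hölder's inequality gives
$$\begin{aligned}\|\mathbb E[\Delta_kX_kX_k^T]\|&\le\bar\phi(t,\mu)\|X_{k-t}\|_{L_3}^2+\|X_k-X_{k-t}\|_{L_2}\big(\|X_k\|_{L_2}+\|X_{k-t}\|_{L_2}\big)\\&\le C\bar\delta\,b_k^2 .\end{aligned}$$
For $k<t$ the left side is at most $Cb_k^2$. Thus $\|R_j\|\le C\mu b_j^2(\bar\delta+1_{\{j<t\}})$.

Using (5.4) and $b_j\le e^{\kappa\mu(k+1-j)}b_{k+1}$, we conclude that
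$$\|\Pi_{k+1}-\widehat\Pi_{k+1}\|\le Cb_{k+1}^2\,\mu\sum_{j=0}^ke^{-2\kappa\mu(k-j)}\big(\bar\delta+1_{\{j<t\}}\big)\le Cb_{k+1}^2(\bar\delta+\mu t)\le C\bar\delta\,b_{k+1}^2 .$$
This is the required bound with $\alpha=1-e^{-2\kappa}$. To see that $\bar\delta(\mu)\to0$, first fix a large $t$ and then let $\mu\to0$. ∎

### 5.4. Proof of Theorem 4.4

Sufficiency is Theorem 4.1. For necessity, take $h_0$ and $\delta$ from Lemma 5.2, let $h$ be a multiple of $h_0$, and let $\phi$ be a common mixing rate for the $n$ sensors. Define the $[0,1]$-valued variables
$$Y_k=\lambda_{\min}(W_k),\qquad Z_k^i=\frac1{h+1}\Big\|\sum_{j=k+1}^{k+h}(F_j^i-\mathbb EF_j^i)\Big\| .$$
They satisfy $Y_k\ge\delta-\frac1n\sum_iZ_k^i$ and $\mathbb E[Y_k\mid\mathcal F_k]\le\lambda_k$.

Let $g_j$ be a fixed entry of $F_j^i-\mathbb EF_j^i$. For $k<j<l$, conditioning first on $\mathcal H_j^i$ and using (4.3) gives $|\mathbb E[g_jg_l\mid\mathcal H_k^i]|\le2\phi(l-j)$. Bounding the operator norm by the Frobenius norm, we get
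$$\mathbb E[(Z_k^i)^2\mid\mathcal H_k^i]\le\frac{m^2}h\Big(1+4\sum_{t=1}^h\phi(t)\Big).$$
The right side tends to zero as $h\to\infty$. Fix $h$ so large that $\mathbb E[Z_k^i\mid\mathcal H_k^i]\le\delta/4$ for all $i$ and $k$.

Given $k>s\ge0$, let $N=\lceil(k-s)/h\rceil$ and $k_q=s+1+qh$ for $0\le q<N$. The windows following these times are disjoint. Since $e^y\le1+2y$ on $[0,1]$, successive conditioning on $\mathcal H_{k_q}^i$, respectively on $\mathcal F_{k_q}$, gives
$$\mathbb E\exp\sum_qZ_{k_q}^i\le e^{\delta N/2},\qquad\mathbb E\exp\sum_q(Y_{k_q}-2\lambda_{k_q})\le1 .$$
The first bound and the convexity of the exponential give $\mathbb E\exp(-\sum_qY_{k_q})\le e^{-\delta N/2}$. Combining this with the second bound by the Schwarz inequality,
$$\mathbb E\prod_{j=s+1}^k(1-\lambda_j)\le\mathbb E\exp\Big(-\sum_q\lambda_{k_q}\Big)\le e^{-\delta N/4}\le e^{-\delta(k-s)/(4h)} .$$
This is Condition 3.2. ∎

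## 6. Concluding remarks

On a fixed connected undirected network with admissible step sizes, the stability theorem of Xie and Guo follows from Lemma 5.1 and the monotonicity of $\mathbb E[P_k^{-\epsilon}U_{k+1}]$. The argument is uniform in the step size $\mu$, so the same estimate also yields the performance results under their respective conditions. It depends on $0\le\mu G_k\le I$. Directed networks, and unnormalized filters with unbounded regressors, are not covered.
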